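# Group-sparse fusion clustering of bounded data from logarithmically many features: Additive approximation and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract:** Group sparsity-based fusion regularized clustering (GSFRC) clusters $n$ observations and selects among $d$ features by means of an inter-group $l_{2,p}$ penalty and an intra-group $l_q$ penalty. The model is nonconvex, and its existing convergence theory concerns KKT points. We study its global minimum for data with entries in $[-1,1]$, up to an additive error $\varepsilon nd$. For all $p,q\in[0,1]$ and fixed $\varepsilon$, a uniform sample of $O(\log n)$ original features determines this minimum with high probability, simultaneously for all nonnegative fusion weights. Any solution of the sampled problem extends to all features, in time linear in $d$, with nearly the same normalized optimality gap. If the intra-group penalty is absent or convex, this gives a randomized polynomial-time additive approximation scheme for every $p$. Without that penalty the sample size is $O(\varepsilon^{-2}\log n)$, which is sharp for $p<1$. For $q<1$ and general weights, the sample size must in the worst case be exponential in a power of $1/\varepsilon$, and approximation to a small constant $\varepsilon$ is NP-hard.

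**Keywords:** fusion regularized clustering; group sparsity; feature sampling; global optimization; Rademacher complexity

**Mathematics Subject Classification:** 90C26, 62H30, 68W25

## 1. Introduction

Fusion regularized clustering (FRC) groups observations by pulling their centroids together, so that the number of clusters need not be supplied [1–3]. For a data matrix $A\in\mathbb R^{n\times d}$, it minimizes

$$
F(X)=\frac12\|X-A\|_F^2+\alpha\sum_{\iota}\omega_\iota\|(DX)_{\iota\cdot}\|_2. \tag{1.1}
$$

Here $\iota=(i,i')$ runs over pairs of observations, $(DX)_{\iota\cdot}=X_{i\cdot}-X_{i'\cdot}$, and $\alpha,\omega_\iota\ge0$. The usual weights are Gaussian kernel values on a nearest-neighbor graph.

To handle uninformative features, Wang et al. [4] added a group lasso penalty to (1.1), and Chen et al. [5] added a sparse group lasso penalty. Xing, Kong, Wang and Xiu [6] made both levels of sparsity nonconvex. Their GSFRC model is

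$$
\min_X\ F(X)+\gamma\sum_{j=1}^d\Big((1-\eta)\beta_j^p\|X_{\cdot j}\|_2^p+\eta\|X_{\cdot j}\|_q^q\Big), \tag{1.2}
$$

with $\beta_j>0$, $\eta\in[0,1]$ and $0^0=0$. We allow $\gamma\ge0$ and $p,q\in[0,1]$, so (1.2) contains all of these models.

Two questions about (1.2) remain. The first is whether it can be solved globally. The ADMM of [6] converges to a KKT point under an assumption on its multipliers, and recent theory for fixed-penalty ADMM [7] also concerns stationarity. Stationarity says little about the objective here: when $\gamma>0$ and $p,q<1$, the zero matrix is a local minimizer for every data set.

The second question is whether the dimension can be reduced while keeping the original features, whose interpretability motivates [6]. Wang et al. [8] showed that random projection to logarithmic dimension preserves sufficient conditions for cluster recovery in (1.1). Projection and feature sampling are also well understood for $k$-means [9, 10]. Projection mixes the features, however, and the penalties in (1.2) are not rotation invariant. Sampling keeps the features but can lose short distances altogether, and those distances may carry arbitrarily large weights.

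We address both questions for data in $[-1,1]$ and additive error $\varepsilon nd$. There are four contributions.

1) For every choice of the penalties, $O_\varepsilon(\log n)$ randomly sampled features preserve the global minimum of (1.2) with high probability, for all $\alpha$ and $\omega$ at once (Theorem 3.6). No separation condition or statistical model is needed.

2) Any solution of the sampled problem extends to the full problem one feature at a time (Theorem 4.1). If $\eta=0$ or $q=1$, this yields a randomized polynomial-time additive approximation scheme, although the model is nonconvex for $p<1$ (Theorem 4.2).

3) For $\eta=0$ and $p<1$, the sample size $\varepsilon^{-2}\log n$ is sharp, even with nearest-neighbor weights (Theorem 5.1).

4) For $q<1$, $\eta=1$ and general weights, the sampled model can overfit exponentially many features, and additive approximation is NP-hard (Theorems 5.3 and 5.4).

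The two nonconvex penalties of [6] therefore behave very differently.

| Intra-group term | Sufficient sample size | Error $\varepsilon nd$, for fixed $\varepsilon$ |
|---|---|---|
| absent ($\eta=0$) | $C\varepsilon^{-2}\log n$ | randomized polynomial time |
| convex ($q=1$) | $C\varepsilon^{-6}\log n$ | randomized polynomial time |
| nonconvex ($q<1$) | $\exp(C\varepsilon^{-9})\log n$ | NP-hard for small $\varepsilon$ when $\eta=1$ |

Solving a small sample exhaustively and extending the answer is the strategy of Arora, Karger and Karpinski [11] for dense combinatorial problems; see also [12]. Here the fusion graph may be sparse. The main new ingredient is a law of large numbers that is uniform over all graph Laplacians on $n$ vertices.

Section 2 collects notation and tools. Section 3 proves the sampling theorem, and Section 4 gives the algorithm. Section 5 proves the lower bounds, and Section 6 concludes.

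## 2. Preliminaries

This section defines the sampled problem and recalls the facts on Rademacher complexity that we use.

### 2.1. Notations and terminology

Throughout, $n\ge2$, $A\in[-1,1]^{n\times d}$, $a_j=A_{\cdot j}$, $\lambda=\gamma\eta$, and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes absolute constants unless stated otherwise. Put $w_\iota=\alpha\omega_\iota/\sqrt d$ and

$$
\varphi_j(x)=\frac1n\Big(\frac12\|x-a_j\|^2+\gamma(1-\eta)\beta_j^p\|x\|^p+\lambda\|x\|_q^q\Big).
$$

For a list $J=(j_1,\dots,j_m)\in[d]^m$ and $Y\in\mathbb R^{n\times m}$, define

$$
\Phi_J(Y)=\frac1m\sum_{l=1}^m\varphi_{j_l}(Y_{\cdot l})+\frac1n\sum_\iota w_\iota\frac{\|(DY)_{\iota\cdot}\|}{\sqrt m},
\qquad V_J=\min_Y\Phi_J(Y).
$$

Thus $nm\Phi_J$ is the objective (1.2) for the listed features, with $\alpha$ replaced by $\alpha\sqrt{m/d}$. For $J=(1,\dots,d)$ we write $\Phi$ and $V$. The minimum of (1.2) is $ndV$. A *sample* is a list of independent uniform indices.

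A *Laplacian* is a symmetric matrix $L$ with $x^\top Lx=\sum_\iota c_\iota(x_i-x_{i'})^2$ for some $c_\iota\ge0$. We use two standard facts. For $\theta\ge0$, the matrix $(I+\theta L)^{-1}$ is symmetric and stochastic. Applying a 1-Lipschitz scalar function to every entry of $x$ does not increase $x^\top Lx$. By clipping, all centroid minimizers below can be taken with entries in $[-1,1]$.

### 2.2. Rademacher complexity

For a class $\mathcal F$ of functions on $[d]$ and a fixed list $J$, let

$$
R(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1m\sum_{l=1}^m\sigma_lf(j_l),
$$

where the $\sigma_l$ are independent uniform signs.

**Lemma 2.1.** ([13, Chapter 26], [14])

1) *$R$ is subadditive, absolutely homogeneous and unchanged by taking convex hulls. A class of $M$ functions bounded by $1$ has $R\le\sqrt{2\log M/m}$.*

2) *Suppose every member of $\mathcal G$ has the form $j\mapsto\Psi_j(f_1(j),f_2(j),\dots)$ with $f_k\in\mathcal F_k$, where the $\Psi_j$ are fixed and $\Lambda$-Lipschitz in the $l_2$-norm. Then $R(\mathcal G)\le\sqrt2\Lambda\sum_kR(\mathcal F_k)$. With only one argument, the factor $\sqrt2$ can be omitted.*

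3) *If the members of $\mathcal F$ take values in $[0,1/2]$ and $R(\mathcal F)\le r$ for every list of length $m$, then a sample satisfies*

$$
\mathbb P\Big(\sup_{f\in\mathcal F}\Big|\frac1m\sum_lf(j_l)-\frac1d\sum_jf(j)\Big|>2r+t\Big)\le2e^{-8mt^2}.
$$

Part 2) is Maurer's vector contraction inequality. Part 3) follows from symmetrization and McDiarmid's inequality, applied to each sign. We write

$$
\rho=\sqrt{2\log(2n^2)/m}.
$$

By part 1), the classes $\{j\mapsto A_{ij}\}_i$ and $\{j\mapsto\pm A_{ij}A_{i'j}\}_{i,i'}$ have complexity at most $\rho$.

## 3. Feature sampling

We first show that the features interact only through one Laplacian. We then bound how well any Laplacian can be fitted to a sample.

### 3.1. Decoupling the features

For a Laplacian $L$, define the *column value*

$$
\ell_j(L)=\min_x\Big\{\varphi_j(x)+\frac{x^\top Lx}{2n}\Big\}\in[0,1/2].
$$

Let $\mathcal L$ be the class of functions $j\mapsto\ell_j(L)$ as $L$ ranges over all Laplacians, and put

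$$
\Delta(J)=\sup_L\Big|\frac1m\sum_l\ell_{j_l}(L)-\frac1d\sum_j\ell_j(L)\Big|.
$$

This quantity does not involve $\alpha$ or $\omega$. For a positive vector $s=(s_\iota)$, let $L_s$ be the Laplacian with $c_\iota=w_\iota/s_\iota$.

**Lemma 3.1.** *For every list $J$,*

$$
V_J=\inf_{s>0}\Big\{\frac1{2n}\sum_\iota w_\iota s_\iota+\frac1m\sum_l\ell_{j_l}(L_s)\Big\}. \tag{3.1}
$$

*Consequently, $|V_J-V|\le\Delta(J)$ for all $\alpha$ and $\omega$.*

*Proof.* Apply the familiar identity $\sqrt v=\inf_{s>0}(s+v/s)/2$ (see [15]) to each fusion term. For fixed $s$, the minimization over $Y$ separates into columns. □

If $\lambda\ge1$, then $x=0$ solves every column problem, because $|x|^q\ge|x|$ on $[-1,1]$. In that case $\mathcal L$ has one member and $R(\mathcal L)=0$. In Lemmas 3.2–3.5 we therefore assume $\lambda\le1$.

Next we replace the inter-group penalty by a ridge penalty. For $\mu\ge0$, put

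$$
H_L(x)=\frac1n\Big(\frac12\|x-a_j\|^2+\lambda\|x\|_q^q+\frac\mu2\|x\|^2+\frac12x^\top Lx\Big),
\qquad f_j^\mu(L)=\min_xH_L(x).
$$

Below, $1/\delta\ge10$ is an integer and $\mathcal M_\delta=\{\delta,2\delta,\dots,1/\delta\}$.

**Lemma 3.2.** *Let $g_j(\mu)=n^{-1}\sup_{v\ge0}\{\gamma(1-\eta)\beta_j^pv^{p/2}-\mu v/2\}\in[0,\infty]$. Then*

$$
\ell_j(L)=\min\Big\{\frac{\|a_j\|^2}{2n},\ \inf_{\mu\ge0}\big(f_j^\mu(L)+g_j(\mu)\big)\Big\}. \tag{3.2}
$$

*Restricting $\mu$ to $\mathcal M_\delta$ raises the right side by at most $\delta/2$.*

*Proof.* The inter-group penalty is concave and nondecreasing in $v=\|x\|^2$. It therefore equals $\inf_{\mu\ge0}(\mu v/2+ng_j(\mu))$ for $v>0$, and is at most this quantity for $v=0$. The first entry in (3.2) accounts for $x=0$.

Rounding $\mu\le1/\delta$ up to $\mathcal M_\delta$ raises $f_j^\mu$ by at most $\delta/2$ and does not raise $g_j$. For $\mu>1/\delta$,

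$$
f_j^\mu(L)\ge\frac{\mu}{1+\mu}\frac{\|a_j\|^2}{2n}\ge\frac{\|a_j\|^2}{2n}-\frac\delta2.\qquad\square
$$

Let $\mathcal F^\mu$ be the class of functions $j\mapsto f_j^\mu(L)$. Suppose that, for each $\mu\in\mathcal M_\delta$, its members are uniformly within $\varepsilon'$ of members of a class of complexity at most $r$. A minimum is 1-Lipschitz in the sup norm, so Lemmas 2.1 and 3.2 give

$$
R(\mathcal L)\le\delta+\varepsilon'+2\delta^{-2}r. \tag{3.3}
$$

### 3.2. Complexity of the column values

When $\eta=0$, the loss in (3.3) can be avoided.

**Lemma 3.3.** *If $\eta=0$, then $R(\mathcal L)\le C\rho$.*

*Proof.* Put $\theta=1/(1+\mu)$, $M=(I+\theta L)^{-1}$ and $G=\theta M$. Then

$$
f_j^\mu(L)=\frac{\|a_j\|^2-a_j^\top Ga_j}{2n}.
$$

Substitute $\theta=(1-\cos s)/2$. The function $G(s)$ is smooth, even and $2\pi$-periodic, with $G(0)=0$. Using $dG/d\theta=M^2$, $\theta LM=I-M$ and $\theta'(s)^2=\theta(1-\theta)$, we obtain

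$$
G''(s)=\frac{\cos s}2M^2-2(1-\theta)(M^2-M^3).
$$

Powers of $M$ are stochastic, so the absolute values of the entries of $G''(s)$ sum to at most $5n$. Two integrations by parts give

$$
G(s)=\sum_{k\ge1}G_k(\cos ks-1),\qquad\sum_{i,i'}|(G_k)_{ii'}|\le10n/k^2.
$$

Hence $c_k(j)=a_j^\top G_ka_j/(2n)$ belongs to $5k^{-2}\operatorname{conv}\{\pm A_{ij}A_{i'j}\}$, a class of complexity at most $5k^{-2}\rho$.

By (3.2), $\ell_j(L)$ depends on $L$ only through the sequence $(c_k(j))_k$, and this dependence is 2-Lipschitz in the $l_1$-norm. By Cauchy–Schwarz, it is $C$-Lipschitz in the $l_2$-norm of $(k^{2/3}c_k(j))_k$. Lemma 2.1 now gives $R(\mathcal L)\le C\rho\sum_kk^{-4/3}$. □

**Lemma 3.4.** *If $q=1$, then $R(\mathcal F^\mu)\le C\rho$ for every $\mu\ge0$.*

*Proof.* Fix $t>0$ and consider the Laplacians $L=t(I-P)$ with $P$ symmetric and stochastic. The minimizer of $H_L$ satisfies

$$
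x_i=\frac{S_\lambda\big(A_{ij}+t(Px)_i\big)}{1+\mu+t},
$$

where $S_\lambda$ is soft thresholding at level $\lambda$. Let $\mathcal X$ be the class of functions $j\mapsto x_i$, indexed by $i$ and $P$. It is bounded, and $j\mapsto(Px)_i$ lies in its convex hull. Scalar contraction gives

$$
R(\mathcal X)\le\frac{\rho+tR(\mathcal X)}{1+\mu+t},
$$

so $R(\mathcal X)\le\rho$. Pairing the optimality condition with $x$ shows that

$$
f_j^\mu(L)=\frac1{2n}\sum_i\big(A_{ij}^2-A_{ij}x_i+\lambda|x_i|\big).
$$

This is an average of a fixed $C$-Lipschitz function of $(A_{ij},x_i)\in[-1,1]^2$. These values therefore have complexity at most $C\rho$. As $t\to\infty$, the sets of Laplacians considered increase to the set of all Laplacians. □

For $q<1$ the column problem is nonconvex, and its fixed-point equation does not identify the global minimizer. We instead approximate its value by a number of averaging rounds that is independent of $n$ and $L$. The construction uses Ishikawa's lifting to level variables [16] and the Lovász extension [17]. It is related to Csóka's local approximation of maximum flows [18].

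**Lemma 3.5.** *Let $q\in[0,1]$ and $\mu\in\mathcal M_\delta$.*

1) *The members of $\mathcal F^\mu$ are uniformly within $8\delta$ of members of a class of complexity at most $\exp(C\delta^{-9})\rho$.*

2) *Given $L$ and $j$, a vector $z$ with $H_L(z)\le f_j^\mu(L)+13\delta$ can be computed in $\operatorname{poly}(n,1/\delta)$ arithmetic operations.*

*Proof.* Put $t=\delta^{-3}$, $N=\delta^{-4}$ and $T=2\delta^{-8}$. Write $f=f_j^\mu(L)\le1/2$.

*Step 1: Bounding the degrees.* Let $P=(I+L/t)^{-1}$ and $L'=t(I-P)$. Then $0\preceq L'\preceq L$ and $L'\preceq tI$. For $y=Px$,

$$
x^\top L'x=y^\top Ly+t\|x-y\|^2.
$$

Suppose that $x\in[-1,1]^n$ and $H_{L'}(x)\le1$. Then $\|x-y\|^2\le2\delta^3n$. Set $z=S_\delta(y)$. We have

$$
z^\top Lz\le x^\top L'x,\qquad\|z\|\le\|x\|,\qquad\|z-x\|_1\le3\delta n.
$$

Moreover, $|z_i|\le|x_i|$ unless $|x_i-y_i|>\delta$, which happens for at most $2\delta n$ indices. The normalized fitting term thus rises by at most $6\delta$, and the $l_q$ term by at most $2\delta$. Hence

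$$
H_L(z)\le H_{L'}(x)+8\delta. \tag{3.4}
$$

*Step 2: Convex lifting.* Round a minimizer of $H_{L'}$ toward zero to the grid $N^{-1}\mathbb Z\cap[-1,1]$. The $l_q$ and ridge terms do not rise, and the other terms rise by at most $(2+t)/N\le3\delta$. The minimum of $H_{L'}$ on the grid is therefore at most $f+3\delta$.

Let $U=\{u\in[0,1]^{2N}:u_1\ge\dots\ge u_{2N}\}$. Encode a grid vector by binary vectors $u_i\in U$ through $x_i+1=N^{-1}\sum_ru_{ir}$. Since $L'$ annihilates constants,

$$
x^\top L'x=t\sum_i(x_i+1)^2-\frac t{N^2}\sum_{i,k}P_{ik}\sum_{r,r'}\min(u_{ir},u_{kr'}).
$$

It follows that $nH_{L'}(x)=E(u)$, where

$$
E(u)=\sum_i\big(h_0(A_{ij})+\langle h(A_{ij}),u_i\rangle\big)+\sum_{i,k}P_{ik}\Gamma(u_i,u_k),
$$

$$
\Gamma(v,v')=\frac t{4N^2}\sum_{r,r'}\big(|v_r-v'_{r'}|-v_r-v'_{r'}\big).
$$

Here $h_0(a)$ and $h(a)$ are the value at $-1$ and the successive grid increments of

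$$
x\mapsto\tfrac12(x-a)^2+\lambda|x|^q+\tfrac\mu2x^2+\tfrac t2(x+1)^2.
$$

Each coordinate of $h(a)$ is a constant minus $a/N$, and has magnitude at most $Ct$.

The function $E$ is convex on $U^n$ and satisfies

$$
E(u)=\int_0^1E(\mathbf 1_{\{u>s\}})\,ds. \tag{3.5}
$$

Replace $|\cdot|$ in $\Gamma$ by $\sqrt{(\cdot)^2+N^{-2}}$, and call the results $\widetilde\Gamma$ and $\widetilde E$. Then $E\le\widetilde E\le E+\delta n$. The Hessian of $\widetilde\Gamma$ lies between $0$ and $tI$. Since $P$ is doubly stochastic, $\nabla\widetilde E$ is $2t$-Lipschitz.

*Step 3: Averaging rounds.* Starting at $u^0=0$, run projected gradient descent:

$$
u_i^{s+1}=\operatorname{Proj}_U\Big(u_i^s-\frac{h(A_{ij})}{2t}-\frac1t\sum_kP_{ik}\nabla_1\widetilde\Gamma(u_i^s,u_k^s)\Big). \tag{3.6}
$$

For a convex function with $\kappa$-Lipschitz gradient, step size $1/\kappa$ gives error at most $\kappa\|u^0-u^*\|^2/(2T)$ after $T$ steps [19, Theorem 10.21]. Here that bound is at most $2tNn/T=\delta n$. Thus $\widehat f=\widetilde E(u^T)/n\le f+5\delta\le1$.

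By (3.5), one of the at most $2Nn+1$ thresholdings of $u^T$ encodes a vector $x$ with $H_{L'}(x)\le\widehat f$. Applying (3.4) gives

$$
f\le H_L(z)\le\widehat f+8\delta\le f+13\delta.
$$

This proves part 2), and also $|f-\widehat f|\le8\delta$.

*Step 4: Complexity.* We peel off one round at a time, as is done for the layers of a neural network [20]. Let $R_s$ be the maximum over $r$ of the complexity of the class $\{j\mapsto u_{ir}^s\}$, indexed by $i$ and $P$. Then $R_0=0$.

Each coordinate of $t^{-1}\nabla_1\widetilde\Gamma$ is a 1-Lipschitz function of $4N$ arguments. The sum over $k$ in (3.6) is a convex combination whose coefficients do not depend on $j$, so it adds no complexity. Each coordinate inside the projection therefore has complexity at most

$$
R_s+\rho+4\sqrt2NR_s\le7NR_s+\rho.
$$

The projection is 1-Lipschitz in $2N$ arguments. Hence $R_{s+1}\le20N^2(R_s+\rho)$, and $R_T\le(21N^2)^T\rho$.

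Finally, $\widehat f$ is an average, with weights $P_{ik}/n$, of a fixed $N^{O(1)}$-Lipschitz function of $(A_{ij},u_i^T,u_k^T)$. The functions $j\mapsto\widehat f$ thus have complexity at most $N^{O(T)}\rho\le\exp(C\delta^{-9})\rho$. □

### 3.3. The sampling theorem

**Theorem 3.6.** *Let $A\in[-1,1]^{n\times d}$ and $0<\varepsilon<1/2$, and fix $\gamma,\eta,\beta,p,q$. Suppose that one of the following holds:*

1) *$\eta=0$ and $m\ge C\varepsilon^{-2}\log n$;*

2) *$q=1$ and $m\ge C\varepsilon^{-6}\log n$;*

3) *$m\ge\exp(C\varepsilon^{-9})\log n$.*

*Then a sample $J$ of size $m$ satisfies $\Delta(J)\le\varepsilon$ with probability at least $1-2e^{-2\varepsilon^2m}$. On this event,*

$$
|V_J-V|\le\varepsilon\qquad\text{for all }\alpha\ge0\text{ and all }\omega\ge0.
$$

*Proof.* By Lemmas 2.1 and 3.1, it suffices to show $R(\mathcal L)\le\varepsilon/4$. We may assume $\lambda\le1$. Case 1) is Lemma 3.3.

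In the other cases, choose $1/\delta=\lceil72/\varepsilon\rceil$ and use (3.3). Lemma 3.4 gives $R(\mathcal L)\le\delta+C\delta^{-2}\rho$ in case 2). Lemma 3.5 gives $R(\mathcal L)\le9\delta+\exp(C\delta^{-9})\rho$ in case 3). The stated sample sizes make these bounds at most $\varepsilon/4$. □

One sample therefore serves the whole clustering path, and the weights may be chosen after seeing it. For $\eta=0$, integrating the tail bound of Lemma 2.1 also gives

$$
\mathbb E\,\Delta(J)\le C\sqrt{\log n/m}. \tag{3.7}
$$

## 4. Optimization algorithm

This section turns Theorem 3.6 into an algorithm and bounds its error and cost.

### 4.1. Algorithm design

The algorithm learns a Laplacian from the sample and then treats each feature separately.

**Algorithm 1** Sampling and extension for (1.2)

- **Step 1.** Draw a sample $J$ of the size required by Theorem 3.6.
- **Step 2.** Compute an approximate minimizer $Y$ of $\Phi_J$.
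- **Step 3.** Set $s_\iota=\|(DY)_{\iota\cdot}\|/\sqrt m+\varepsilon/(1+\sum_{\iota'}w_{\iota'})$ and $L=L_s$.
- **Step 4.** For each $j\in[d]$, compute $X_{\cdot j}$ with $\varphi_j(X_{\cdot j})+X_{\cdot j}^\top LX_{\cdot j}/(2n)\le\ell_j(L)+\varepsilon$.
- **Output:** $X$.

To carry out Step 4, take $1/\delta=\lceil14/\varepsilon\rceil$. Compute the vector of Lemma 3.5 for each $\mu\in\mathcal M_\delta$, and keep the best of these vectors and $0$. By Lemma 3.2, the error is at most $14\delta$. If $\lambda>1$, take $0$.

### 4.2. Approximation analysis

The first result applies to any solver in Step 2, including the ADMM of [6].

**Theorem 4.1.** *On the event $\Delta(J)\le\varepsilon$ of Theorem 3.6, the output of Algorithm 1 satisfies*

$$
\Phi(X)-V\le\Phi_J(Y)-V_J+4\varepsilon
$$

*for every choice of $Y$.*

*Proof.* Use $\sqrt v\le(s+v/s)/2$ and Step 4, then the definition of $\Delta(J)$, and finally Step 3:

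$$
\begin{aligned}
\Phi(X)&\le\frac1{2n}\sum_\iota w_\iota s_\iota+\frac1d\sum_j\ell_j(L)+\varepsilon\\
&\le\frac1{2n}\sum_\iota w_\iota s_\iota+\frac1m\sum_l\ell_{j_l}(L)+2\varepsilon
\le\Phi_J(Y)+3\varepsilon.
\end{aligned}
$$

Lemma 3.1 gives $V\ge V_J-\varepsilon$. □

**Theorem 4.2.** *Let $A\in[-1,1]^{n\times d}$ and $p\in[0,1]$, and suppose that $\eta=0$ or $q=1$. For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm returns, with probability at least $1-1/n$, a matrix whose objective in (1.2) is within $\varepsilon nd$ of the global minimum.*

*Proof.* We may assume $\varepsilon<1/2$. In Step 2, enumerate all vectors $(r_1,\dots,r_m)$ whose entries are multiples of $\varepsilon\sqrt n$ in $[0,\sqrt n]$. For each vector, impose $\|Y_{\cdot l}\|\le r_l$ and replace $\|Y_{\cdot l}\|^p$ in $\Phi_J$ by $r_l^p$. This gives a convex second-order cone program whose objective dominates $\Phi_J$ on its feasible set. Solve each program to accuracy $\varepsilon$, and keep the solution with the least $\Phi_J$.

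Take a minimizer of $\Phi_J$ with entries in $[-1,1]$. Shrink each column radially to the largest enumerated radius not exceeding its norm. No penalty or fusion term rises, and the fitting term rises by at most $2\varepsilon$. The solution kept therefore satisfies $\Phi_J(Y)\le V_J+3\varepsilon$.

Theorem 4.1 gives $\Phi(X)\le V+7\varepsilon$. The failure probability is at most $2e^{-2\varepsilon^2m}\le1/n$. There are at most $(1+1/\varepsilon)^m$ programs, which is polynomial in $n$. Replace $\varepsilon$ by $\varepsilon/7$. □

The additive error gives a relative guarantee whenever $V$ is bounded below. For example, if an optimal solution discards features of total squared norm at least $cnd$, then $V\ge c/2$.

### 4.3. Complexity analysis

Step 2 solves $n^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ convex programs when $\eta=0$, and $n^{O(\varepsilon^{-6}\log(1/\varepsilon))}$ when $q=1$. Each involves only the $m$ sampled features.

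For all $p$ and $q$, Steps 3 and 4 take $O(n^2m)+d\operatorname{poly}(n,1/\varepsilon)$ arithmetic operations. Step 4 needs one pass over the features and can process them in parallel.

## 5. Lower bounds

This section shows that the factor $\log n$, the exponential dependence in Theorem 3.6, and the restriction in Theorem 4.2 cannot be removed. The last statement assumes that NP-hard problems have no randomized polynomial-time algorithms. In every instance below, the weights are fixed before sampling.

For $r\in[0,1)$, put

$$
b_r=\frac{1-r}{2-r},\qquad\gamma_r=\max_{x>0}\frac{x-x^2}{2x^r}.
$$

The maximum is attained only at $b_r$. Therefore

$$
\tfrac12x^2-\tfrac12x+\gamma_r|x|^r\ge0,\quad\text{with equality exactly at }0\text{ and }b_r. \tag{5.1}
$$

### 5.1. Dependence on the number of observations

**Theorem 5.1.** *Let $p\in[0,1)$, $k\ge2$ and $n=2^k$, and let $k$ divide $d$. There is an instance with $\eta=0$, entries $\pm1$ and Gaussian $k$-nearest-neighbor weights such that, for every $m$,*

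$$
\mathbb EV_J\le V-c(1-p)\min\Big\{1,\sqrt{\log n/m}\Big\},
$$

*where $c>0$ is absolute. Thus (3.7) is sharp.*

*Proof.* Index the observations by $\{\pm1\}^k$. Take each coordinate function $\chi_g$, $g\in[k]$, as a feature $d/k$ times. The $k$-nearest-neighbor graph is the cube, and its kernel weights are equal. Choose the parameters so that $w_\iota=1/(2\sqrt k)$ on its edges, $\beta_j=1$, and $\gamma n^{p/2-1}=\gamma_p$.

Given $X$, put $t_j=\langle X_{\cdot j},a_j\rangle/n$. Sum the oriented differences in direction $g$, and retain only the columns equal to $\chi_g$. By the triangle and Cauchy–Schwarz inequalities, this direction contributes to $\Phi(X)$ at least

$$
\frac1{2\sqrt k}\Big(\frac1d\sum_{j:a_j=\chi_g}t_j^2\Big)^{1/2}\ge\frac1{2d}\sum_{j:a_j=\chi_g}|t_j|.
$$

Together with (5.1), this gives

$$
\Phi(X)\ge\frac1d\sum_j\Big(\frac{(1-t_j)^2}2+\gamma_p|t_j|^p+\frac{|t_j|}2\Big)\ge\frac12.
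$$

Hence $V=1/2$.

Let $z_g/k$ be the fraction of sampled features equal to $\chi_g$. Fit these features by $b_p\chi_g$ if $z_g>1$, and by $0$ otherwise. Equality in (5.1) yields

$$
V_J\le\frac12-\frac{b_p}{2k}\sum_g(z_g-\sqrt{z_g})_+\le\frac12-\frac{b_p}{4k}\sum_g(z_g-1)_+.
$$

The variable $mz_g/k$ is binomial with parameters $m$ and $1/k$, and $\mathbb E(z_g-1)_+=\frac12\mathbb E|z_g-1|$. If $m\le k$, then $\mathbb P(z_g=0)\ge1/4$. If $m>k$, then $z_g$ has variance $(k-1)/m$ and fourth central moment at most $C(k/m)^2$. Hölder's inequality then gives $\mathbb E|z_g-1|\ge c\sqrt{k/m}$. □

### 5.2. Dependence on the accuracy

From now on, $q\in[0,1)$, $\eta=1$, $\gamma=\gamma_q$ and $b=b_q$. Constants may depend on $q$. Let $\mathcal W(a)$ be the set of minimizers of

$$
\psi_a(x)=\tfrac12x^2-ax+\gamma|x|^q.
$$

At a positive minimizer, the relations $\psi_a'=0$ and $\psi_a\le0$ imply $\psi_a''\ge1-q/2$. Since $\psi_a'$ is convex on $(0,\infty)$, there is at most one such minimizer. Using (5.1) and $\psi_1=\psi_{1/2}-x/2$, we get

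$$
\mathcal W(0)=\{0\},\qquad\mathcal W(\tfrac12)=\{0,b\},\qquad\mathcal W(\pm1)=\{\pm b'\}
$$

for some $b'>b$. The curvature bound, the growth of $|x|^q$ at zero and quadratic growth at infinity show that, for these four values of $a$,

$$
\psi_a(x)-\min\psi_a\ge c\operatorname{dist}(x,\mathcal W(a))^2. \tag{5.2}
$$

**Lemma 5.2.** *Let $A=A^0-\tau B$, where $A^0_{ij}\in\{0,\frac12,\pm1\}$ and $|B_{ij}|\le K$. Let $w=\tau\bar w$, where all weighted degrees of $\bar w$ are at most $K$. Call $Y$ admissible if $Y_{il}\in\mathcal W(A^0_{ij_l})$ for all $i,l$. There are numbers $v_j$, independent of $J$, such that*

$$
V_J=\frac1m\sum_lv_{j_l}+\tau\min_{Y\text{ admissible}}\Psi_J(Y)+O(K^2\tau^2),
$$

*where*

$$
\Psi_J(Y)=\frac1{nm}\sum_{i,l}B_{ij_l}Y_{il}+\frac1n\sum_\iota\bar w_\iota\frac{\|(DY)_{\iota\cdot}\|}{\sqrt m}.
$$

*Proof.* Take $v_j=n^{-1}\sum_i(A_{ij}^2/2+\min\psi_{A^0_{ij}})$. Evaluating $\Phi_J$ at an admissible matrix gives the upper bound.

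In the norm $\|Y\|_F/\sqrt{nm}$, the function $\Psi_J$ is $2K$-Lipschitz. By (5.2), moving a distance $r$ away from the admissible set costs at least $cr^2$ and saves at most $2K\tau r$. The net saving is at most $K^2\tau^2/c$. □

**Theorem 5.3.** *For every $q\in[0,1)$ there is $c>0$ with the following property. For all large $k$ divisible by $4$, there is an instance with $\eta=1$, data in $[-1,1]$, nonnegative weights and $\log n=O(k\log k)$ such that*

$$
\mathbb EV_J\le V-ck^{-12}\qquad\text{for all }m\le2^{k/4}.
$$

*In particular, accuracy $\varepsilon$ can require $\exp(\Omega(\varepsilon^{-1/12}))$ sampled features, and no bound polynomial in $1/\varepsilon$ and $\log n$ is possible.*

*Proof.* We build a network whose edge lengths can store an arbitrary Boolean function. The sampled problem uses it to memorize the sample.

*Step 1: A reversible program.* We use the polynomial identity behind the catalytic algorithm of Cook and Mertz [21]. Running all starting states in parallel follows Potechin's amortized branching programs [22].

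Let $\mathbb F$ be a field of characteristic $2$ and order $Q\in[k+2,2k+4]$, and let $\zeta$ generate $\mathbb F^\times$. A state is a pair $(v,e)\in\mathbb F^k\times\mathbb F_2$, so there are $W=2Q^k$ states. An input is a pair $(y,y_0)\in\{0,1\}^k\times\mathbb F_2$. Given tables $G_h:\mathbb F^k\to\mathbb F_2$, perform

$$
e\leftarrow e+G_h(v),\qquad v\leftarrow\zeta v+(1+\zeta)y
$$

for $h=1,\dots,Q-1$, and finish with $e\leftarrow e+y_0$.

Split each update of $v$ into $k$ permutations, each reading one input bit. The program then has $H=O(k^2)$ instructions, all of them permutations of the states. The variable $v$ visits the points $y+u(v+y)$, $u\in\mathbb F^\times$, and returns to its initial value.

Given $f:\{0,1\}^k\to\mathbb F_2$, let $\widetilde f$ be its multilinear extension over $\mathbb F$. Since $Q-1$ is odd and $\sum_{u\ne0}u^r=0$ for $1\le r\le k$,

$$
\sum_{u\ne0}\widetilde f\big(y+u(v+y)\big)=f(y).
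$$

Take every $G_h=\pi\circ\widetilde f$, where $\pi:\mathbb F\to\mathbb F_2$ is additive and $\pi(1)=1$. With these tables, the program adds $f(y)+y_0$ to $e$ from every starting state.

*Step 2: The network.* There is one *active* feature for each input, and these form a fraction $\nu$ of all features. Their columns in $A^0$ are constant and equal to $1/2$. An admissible active column is thus $bz$ with $z\in\{0,1\}^n$. All other features are copies of one *background* feature.

Suppose an oriented edge $\iota=(i,i')$ has length $s_\iota>0$ in an admissible background column. Put $\kappa_\iota=\bar w_\iota b^2/(2s_\iota)$. We assign it the energy

$$
\kappa_\iota|z_i-z_{i'}|+\theta_\iota(z_i-z_{i'}),
$$

with forward capacity $\kappa_\iota+\theta_\iota$ and backward capacity $\kappa_\iota-\theta_\iota$. The linear term is realized by adding $\pm\theta_\iota/b$ at the endpoints in the active column of $B$. Hence $\theta_\iota$ may depend on the input.

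Take $H+1$ layers of state vertices, with background entries $0$ in $A^0$. For each instruction, join each state to each of its two possible successors by a separate path, called a *wire*.

- For an instruction reading an input bit, a wire has one inner vertex, with background entry $1$. Both edges have $\kappa=1/2$, and the first has $\theta=1/2$. The second has $\theta=1/2$ if the input selects this successor, and $\theta=-1/2$ otherwise.

- For a table instruction, the wire from $(v,e)$ to $(v,e+o)$ has three inner vertices. Their background entries are $(-1,\frac12,1)$ if $o=0$ and $(1,\frac12,1)$ if $o=1$. The middle vertex is a *switch*, with admissible background value $b\xi$ for $\xi\in\{0,1\}$. The first and last edges have $\kappa=\theta=1/2$. The second edge is shorter when $\xi=o$. Choose its weight so that its two values of $\kappa$ differ by $1$, and let $-\theta$ be the smaller value. The third edge has $\theta=0$ and $\kappa\ge1$ for both values of $\xi$.

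All capacities are nonnegative. After minimization over its inner vertices, a path acts as one edge with the least forward and least backward capacity along it. Every wire therefore has backward capacity $0$. Its forward capacity is $1$ if it is selected, by the input or by $\xi=o$, and is $0$ otherwise.

Add the cost $1-z_i$ at first-layer states with $e=0$, and the cost $z_i$ at last-layer states with $e=0$. Their linear parts are also placed in $B$. Let $E_{\xi,j}(z)$ be the total energy for active feature $j$.

Call $\xi$ *consistent* if the four switches belonging to each pair $(h,v)$ agree. A consistent $\xi$ defines tables, and the selected wires form $W$ disjoint paths. A path costs $1$ if it both starts and ends with $e=0$, and costs $0$ otherwise. Therefore

$$
\min_zE_{\xi,j}(z)=\#\{v:\text{the program started at }(v,0)\text{ ends with }e=0\}. \tag{5.3}
$$

For any tables and any $y$, the values for $y_0=0$ and $y_0=1$ sum to $W/2$.

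Finally, join each group of four switches by a path of *tie edges* of weight $\bar w=K_1\nu$, where $K_1$ is a large constant. At each switch $i$, choose the background entry $B_i$ of $B$ so that

$$
\sqrt{1-\nu}\sum_{\text{wire edges }\iota\ni i}\bar w_\iota s_\iota+(1-\nu)B_ib\xi_i
$$

does not depend on $\xi_i$. The other background entries of $B$ are zero. For small $\nu$, the entries of $B$ and the weighted degrees are bounded by a constant. Also $n=O(k^2W)$, and $A\in[-1,1]^{n\times d}$ for small $\tau$.

*Step 3: Expanding the objective.* The function $\Psi_J$ is concave in the empirical distribution of the background columns. Its admissible minimum is thus attained with all background columns equal, say with switches $\xi$.

Let $\widehat\nu$ be the active fraction of $J$, and put

$$
r_\iota=\frac1m\sum_{l\text{ active}}|z_i^l-z_{i'}^l|\le\widehat\nu.
$$

The normalized length of a wire edge is

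$$
\sqrt{(1-\widehat\nu)s_\iota^2+b^2r_\iota}
=\sqrt{1-\widehat\nu}\,s_\iota+\frac{b^2r_\iota}{2s_\iota}+O(\widehat\nu^2).
$$

That of a tie edge is $\sqrt{1-\widehat\nu}\,b|\xi_i-\xi_{i'}|+O(\sqrt{\widehat\nu})$. Let $t(\xi)$ count the tie edges with unequal ends. Summing gives

$$
\Psi_J=K_0+\frac{K_1\nu b\sqrt{1-\nu}}n\,t(\xi)
+\frac1{nm}\sum_{l\text{ active}}E_{\xi,j_l}(z^l)
+O\big(\nu^{3/2}+|\widehat\nu-\nu|\big), \tag{5.4}
$$

where $K_0$ is independent of $J$, $\xi$ and the $z^l$.

*Step 4: Comparing the two problems.* Any $\xi$ can be made consistent by changing at most $4t(\xi)$ switches. Each change alters $E_{\xi,j}$ by at most a constant independent of $K_1$. By (5.3), the average minimum energy over all inputs is therefore at least $W/4-Ct(\xi)$. For large $K_1$, the tie term absorbs this loss. The full problem thus satisfies

$$
\min\Psi\ge K_0+\frac{\nu W}{4n}-C\nu^{3/2}.
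$$

Now take $m=2^{k/4}$. Except with probability at most $m^22^{-k}$, no $y$ is sampled with both values of $y_0$. On that event, choose $f(y)=1+y_0$ on the sampled inputs and use the tables of Step 1. Every sampled minimum energy is then zero. Since $\mathbb E|\widehat\nu-\nu|\le m^{-1/2}$, equation (5.4) gives

$$
\mathbb E\min\Psi_J\le K_0+C\big(\nu^{3/2}+2^{-k/8}\big).
$$

The terms $v_j$ in Lemma 5.2 cancel in expectation. Hence

$$
V-\mathbb EV_J\ge\tau\big(c\nu k^{-2}-C\nu^{3/2}-C2^{-k/8}\big)-C\tau^2.
$$

Choose $\nu=1/(K_2k^4)$ for a large integer constant $K_2$, and $\tau=\nu^{3/2}$. For large $k$, the right side is at least $c'k^{-12}$.

It remains to cover smaller samples. For fixed $s$, the expression in (3.1) for $m+1$ features is the average of the expressions obtained by omitting one feature. Thus $\mathbb EV_J$ is nondecreasing in $m$, as usual for sample average approximations [23]. □

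### 5.3. Hardness of the intra-group penalty

**Theorem 5.4.** *For every $q\in[0,1)$ there is $\varepsilon_q>0$ such that approximating $V$ within $\varepsilon_q$ is NP-hard for instances with $\eta=1$, $d=3$, data in $[-1,1]$ and nonnegative weights.*

*Proof.* For some $\varepsilon_0>0$, it is NP-hard to approximate the maximum cut of a cubic graph with $M$ edges within $\varepsilon_0M$ [24]. Dahlhaus et al. [25] replace each edge by a fixed weighted gadget, with three terminals shared by all gadgets. The minimum three-terminal cut of the resulting graph equals $28M$ minus the maximum cut. Its nonterminal vertices have bounded weighted degree.

Take all entries of $A^0$ equal to $1/2$, so that admissible rows lie in $b\{0,1\}^3$. The four corners of even parity have mutual distance $\sqrt2b$. Assign three of them to the terminals, and replace each terminal end of an edge by a new leaf pinned at its corner. Attach to every nonterminal vertex four more leaves, pinned at the four even corners, by edges of a large constant weight. Pinning is enforced by still larger constant entries of $B$.

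The distances to these four leaves sum to $3\sqrt2b$ from an even corner and to $(3+\sqrt3)b$ from an odd corner. Every admissible minimizer of $\Psi$ therefore uses only even corners. Nonterminal vertices at the fourth corner can all be moved to a terminal's corner without raising the cost. Up to a known constant, $\min\Psi$ is thus $\sqrt{2/3}\,b/n$ times the minimum three-terminal cut, where $n=\Theta(M)$.

By Lemma 5.2, an $\varepsilon_q$-approximation of $V$ determines that cut within $CM(\varepsilon_q/\tau+\tau)$. Choose first $\tau$ and then $\varepsilon_q$ to make this less than $\varepsilon_0M$. Since $V$ is 1-Lipschitz in $\gamma$, the constant $\gamma_q$ may be replaced by a fixed rational approximation. □

## 6. Conclusions

For bounded data and fixed additive accuracy, logarithmically many original features determine the global minimum of GSFRC, whatever the weights. A solution for those features extends to the others one at a time. The nonconvex inter-group penalty permits a sample size polynomial in $1/\varepsilon$ and a global approximation scheme. The nonconvex intra-group penalty rules out both in the worst case, the latter under the usual complexity assumption.

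These guarantees concern the objective value. They do not assert exact recovery of an optimal partition or support, and the exponents $6$ and $9$ in Theorem 3.6 are not claimed to be optimal. It remains open whether Theorems 5.3 and 5.4 hold with Gaussian nearest-neighbor weights.

## References

1. K. Pelckmans, J. De Brabanter, J. A. K. Suykens, B. De Moor, Convex clustering shrinkage, in *PASCAL Workshop on Statistics and Optimization of Clustering*, 2005.
2. F. Lindsten, H. Ohlsson, L. Ljung, Clustering using sum-of-norms regularization: With application to particle filter output computation, in *IEEE Statistical Signal Processing Workshop*, 2011, 201–204.
3. T. D. Hocking, A. Joulin, F. Bach, J. P. Vert, Clusterpath: An algorithm for clustering using convex fusion penalties, in *Proc. ICML*, 2011.
4. B. Wang, Y. Zhang, W. Sun, Y. Fang, Sparse convex clustering, *J. Comput. Graph. Stat.*, **27** (2018), 393–403.
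5. H. Chen, L. Kong, Y. Li, A novel convex clustering method for high-dimensional data using semiproximal ADMM, *Math. Probl. Eng.*, **2020** (2020), 9216351.
6. X. Xing, L. Kong, X. Wang, X. Xiu, Group sparsity-based fusion regularized clustering: New model and convergent algorithm, *J. Ind. Manag. Optim.*, **22** (2026), 44–69.
7. H. Lin, J. Yang, S. Chen, S. Ma, Fixed-parameter ADMM for nonconvex nonsmooth optimization, arXiv:2612.33172.
8. Z. Wang, Y. Yuan, J. Ma, T. Zeng, D. Sun, Randomly projected convex clustering model: Motivation, realization, and cluster recovery guarantees, *J. Mach. Learn. Res.*, **26** (2025), 1–57.
9. M. B. Cohen, S. Elder, C. Musco, C. Musco, M. Persu, Dimensionality reduction for $k$-means clustering and low rank approximation, in *Proc. STOC*, 2015.
10. K. Makarychev, Y. Makarychev, I. Razenshteyn, Performance of Johnson–Lindenstrauss transform for $k$-means and $k$-medians clustering, in *Proc. STOC*, 2019.
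11. S. Arora, D. Karger, M. Karpinski, Polynomial time approximation schemes for dense instances of NP-hard problems, *J. Comput. Syst. Sci.*, **58** (1999), 193–210.
12. N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski, Random sampling and approximation of MAX-CSPs, *J. Comput. Syst. Sci.*, **67** (2003), 212–243.
13. S. Shalev-Shwartz, S. Ben-David, *Understanding machine learning*, Cambridge University Press, 2014.
14. A. Maurer, A vector-contraction inequality for Rademacher complexities, in *Proc. ALT*, 2016, 3–17.
15. F. Bach, R. Jenatton, J. Mairal, G. Obozinski, Optimization with sparsity-inducing penalties, *Found. Trends Mach. Learn.*, **4** (2012), 1–106.
16. H. Ishikawa, Exact optimization for Markov random fields with convex priors, *IEEE Trans. Pattern Anal. Mach. Intell.*, **25** (2003), 1333–1336.
17. L. Lovász, Submodular functions and convexity, in *Mathematical programming: The state of the art*, Springer, 1983, 235–257.
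18. E. Csóka, Maximum flow is approximable by deterministic constant-time algorithm in sparse networks, arXiv:1005.0513.
19. A. Beck, *First-order methods in optimization*, SIAM, 2017.
20. P. L. Bartlett, S. Mendelson, Rademacher and Gaussian complexities: Risk bounds and structural results, *J. Mach. Learn. Res.*, **3** (2002), 463–482.
21. J. Cook, I. Mertz, Tree evaluation is in space $O(\log n\cdot\log\log n)$, in *Proc. STOC*, 2024.
22. A. Potechin, A note on amortized branching program complexity, in *Proc. CCC*, 2017.
23. W. K. Mak, D. P. Morton, R. K. Wood, Monte Carlo bounding techniques for determining solution quality in stochastic programs, *Oper. Res. Lett.*, **24** (1999), 47–56.
24. P. Alimonti, V. Kann, Some APX-completeness results for cubic graphs, *Theor. Comput. Sci.*, **237** (2000), 123–134.
25. E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, M. Yannakakis, The complexity of multiterminal cuts, *SIAM J. Comput.*, **23** (1994), 864–894.
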